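\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\softmax}{\mathrm{softmax}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Convergence Proof for Hardness Weighted Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rare subgroups of the training data are easily neglected when a network minimizes its mean loss. Hardness weighted sampling counters this by drawing examples according to their last recorded losses, and \citet{fidon} state a convergence theorem for it on over-parameterized ReLU networks. We give a short, self-contained proof based on one observation: a block of consecutive iterations acts as a single gradient step with a small relative error. The original argument takes for granted that the iterates stay near the initialization. We show that this can fail under its hypotheses, and we prove it under an explicit condition on the loss, satisfied by all infinitely differentiable functions of the softmax probabilities. For the remaining bounded smooth losses, we obtain a small gradient with respect to the network outputs, but not the stated bound with respect to the parameters.
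\end{abstract}

\section{Introduction}

A model with good average accuracy may still fail on patients who were scarce in its training set. Distributionally Robust Optimization (DRO) addresses this risk by minimizing the loss under an unfavourable reweighting of the examples. Computing that reweighting exactly takes a pass over the dataset at every iteration. The \emph{hardness weighted sampler} of \citet{fidon} computes it from stored, and therefore stale, losses instead.

Their main theorem says that this algorithm reaches a point where the robust loss has gradient norm at most $\epsilon$, if the network is wide and the learning rate is small. The proof adapts the semi-smoothness theorem and the gradient bounds of \citet{azls} to DRO, treats exact losses first, and then controls staleness with further technical lemmas.

In this work, we group the iterations into blocks. During a block the weights hardly change, and each example is drawn nearly as often as its exact weight prescribes. One Chernoff bound thus handles both noise and staleness, and the rest of the descent argument is deterministic. All we need from the network is that its Jacobian is well conditioned and nearly constant around the initialization, which we prove in full.

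Both proofs work inside a ball around the initialization. The original one asserts, without bounding the displacement, that the iterates remain there \citep[Appendix~I.3.4]{fidon}. Example~\ref{ex:exit} shows that they need not. We recover the original learning rate, iteration count and probability for every bounded smooth loss up to the exit from the ball, and we rule out the exit under a condition on the loss. Because of this condition, our result falls short of the theorem as printed; Section~\ref{s:discussion} says exactly what remains open.

\subsection{Main Mathematical Notations}
\begin{itemize}
\item There are $n$ examples, at pairwise distance at least $\delta$. The network has depth parameter $L$, width $m$ and output dimension $d$.
\item $h_i(\theta)\in\R^d$ is the output on example $i$, and $J_i(\theta)$ is its Jacobian. The loss of this example is $f_i=\ell_i\circ h_i$. We write $h=(h_i)_i$ and $f=(f_i)_i$.
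\item $\norm{\cdot}$ is the Euclidean norm of a vector or of a tuple of parameters, and the operator norm of a single matrix.
\item $c,C>0$ are absolute constants, and $\poly$ is a sufficiently large polynomial in $n,L,1/\delta$. They may change from one occurrence to the next.
\end{itemize}

\section{Related Works}

The closest work is \citet{fidon}; we know of no other proof of their theorem. Other reweighting schemes for non-convex DRO have been analysed by \citet{qi}, and \citet{zhai} study reweighting in the kernel regime. Convergence far from the initialization was recently studied by \citet{wang} and \citet{mu}, for smooth activations, which excludes ReLU.

Comparing many stochastic steps with one deterministic step is classical in stochastic approximation \citep{borkar}, and is the basis of the time-window analysis of \citet{qiu}. Bounding the length of a descent path by the smallest gradient on each level set goes back to {\L}ojasiewicz and \citet{kurdyka}; see also \citet{bolte}. A length bound of this kind for the square loss appears in \citet{zou}.

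The content of our network lemma is essentially due to \citet[Theorems~3 and~5]{azls}, from whom we take the use of sparse vectors and the counting of sign changes. We shorten their layer-by-layer perturbation analysis by writing backpropagation as the inverse of one triangular matrix, a formulation also described by \citet{bough}. Bounding kernel eigenvalues by entrywise powers is a known device \citep{oymak,nguyen}. No lemma of \citet{fidon} or \citet{azls} is assumed below.

\section{Methods}

\subsection{Background: DRO and Hardness Weighted Sampling}

Let $\beta>0$, and let $\phi$ be $\rho$-strongly convex on $[0,n]$ with $\phi\ge\phi(1)=0$. For $u\in\R^n$, set
\begin{equation}\label{eq:R}
R(u)=\max_{q}\Big(\langle q,u\rangle-\frac1{\beta n}\sum_{i}\phi(nq_i)\Big),
\end{equation}
where $q$ ranges over probability vectors, and let $\bar p(u)$ be the maximizer. The Kullback--Leibler (KL) divergence gives $\bar p(u)=\softmax(\beta u)$. The robust loss, as a function of the outputs and of the parameters, is
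\[
\Phi(z)=R\big(\ell_1(z_1),\dots,\ell_n(z_n)\big),\qquad F=\Phi\circ h .
\]

The algorithm keeps a vector $u$ of stale losses, initially $u^{\rm init}$. At iteration $t$ it draws $i_1,\dots,i_b$ independently from $\bar p(u)$, sets $u_i\leftarrow f_i(\theta^{(t)})$ for each index $i$ drawn, and updates
\[
\theta^{(t+1)}=\theta^{(t)}-\frac\eta b\sum_{e=1}^b\nabla f_{i_e}(\theta^{(t)}).
\]
As in the original theorem, there is no importance sampling, and a small gradient is a stopping rule rather than a property of a prescribed iterate.

\subsection{Overview of Theoretical Results}

For a level $a\in\R$, let
\[
\psi(a)=\inf\{\norm{\nabla\Phi(z)}:\Phi(z)=a\},\qquad \inf\emptyset=\infty .
\]
We call $a$ an \emph{asymptotic critical value} if $\psi(a)=0$.

\begin{theorem}[Convergence for ReLU networks]\label{th:main}
Fix a bounded smooth loss, a batch size $b\le n$ and $\epsilon>0$. For all sufficiently large $m$ and all sufficiently small $\eta$, with high probability:
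\begin{enumerate}
\item one of the first $O(1/(\eta\epsilon^2))$ iterates satisfies $\norm{\nabla\Phi(h(\theta))}\le\epsilon$;
\item if the asymptotic critical values have Lebesgue measure zero, one of the first $O(1/(\eta\epsilon^2))$ iterates satisfies $\norm{\nabla F(\theta)}\le\epsilon$.
\end{enumerate}
\end{theorem}

Appendix~\ref{s:conv} gives the assumptions, the quantitative statement and the proof. With the KL divergence, the condition in part~2 holds for the soft Dice loss and the cross entropy, each with a smoothing constant, and for the Brier score (Proposition~\ref{prop:sard}).

\section{Discussion and Conclusion}\label{s:discussion}

The block argument needs no semi-smoothness theorem, no separate treatment of exact losses, and no passage from expected descent to high probability. It also improves the learning rate. For the softmax sampler, stale losses allow $\eta$ of order $1/(m\log^2m)$, which the original analysis permits only for exact losses. Its rate for stale losses is smaller by a factor of order at least $m^{3/2}$.

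Two claims in the original statement are not proved here. One is the bound on $\nabla F$ when the asymptotic critical values have positive measure. The other is that a width linear in $1/\epsilon$ suffices for \emph{every} bounded smooth loss; we obtain this width under the hypothesis of Corollary~\ref{cor}(iii). In the original proof both claims depend on the missing displacement bound. By Example~\ref{ex:exit}, no argument confined to the ball can give the second one. We have no counterexample to either claim.

\appendix

\section{Proof of Theorem~\ref{th:main}: Convergence of SGD with Hardness Weighted Sampling}\label{s:conv}

\subsection{Assumptions}

\begin{assumption}[Network]\label{as:net}
The inputs $x_i$ are unit vectors with $\norm{x_i-x_j}\ge\delta$ for $i\ne j$, where $0<\delta\le1$. With $\sigma=\mathrm{ReLU}$ and $L\ge1$, an input $x$ has pre-activations $y_0=\theta_0x$ and $y_l=\theta_l\sigma(y_{l-1})$ in $\R^m$ for $1\le l\le L$, and output $\theta_{L+1}\sigma(y_L)$. The initial entries are independent, with law $\mathcal N(0,2/m)$ in layers $0,\dots,L$ and $\mathcal N(0,1/d)$ in layer $L+1$. Any set of layers containing layer $L$ is trained. Derivatives are computed by backpropagation, with $\sigma'(0)=0$.
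\end{assumption}

The normalization of the inputs is that of \citet{azls}, whose estimates the original proof invokes.

\begin{assumption}[Loss and weights]\label{as:loss}
For some $A\ge1$, each $\ell_i$ takes values in $[0,A]$, and both $\ell_i$ and $\nabla\ell_i$ are $A$-Lipschitz. Let $\mathcal U$ be the set of vectors whose $j$-th entry is a value of $\ell_j$ or equals $u_j^{\rm init}$. There is $\alpha>0$ such that $\bar p_i(u)\ge\alpha$ for all $i$ and all $u\in\mathcal U$.
\end{assumption}

The bound $\alpha$ is also used in the original proof, and it always exists for the KL divergence.

We record some elementary facts. The penalty in \eqref{eq:R} is $(n\rho/\beta)$-strongly convex. Let $p=\bar p(u)$ and $p'=\bar p(u')$. Comparing each maximizer with the other gives
\[
\frac{n\rho}{\beta}\norm{p-p'}^2\le\langle u-u',p-p'\rangle,\qquad
\langle p,u'-u\rangle\le R(u')-R(u)\le\langle p',u'-u\rangle .
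\]
So $\bar p$ is $\beta/(n\rho)$-Lipschitz and $\nabla R=\bar p$. Hence $\nabla F=\sum_i\bar p_i(f)\nabla f_i$, and
\begin{equation}\label{eq:S}
\bar p_i(u)\le e^{S\norm{u-u'}_\infty}\,\bar p_i(u')\qquad(u,u'\in\mathcal U)
\end{equation}
with $S=\beta/(\alpha\rho\sqrt n)$. For the softmax one can take $S=2\beta$. Also $0\le\Phi\le A$, since $R(u)$ lies between the mean and the maximum of $u$.

Along a segment of parameters, each pre-activation is piecewise polynomial. On each piece it has finitely many zeros or vanishes identically, and in the latter case the value of $\sigma'(0)$ is irrelevant. Increments of $h_i$, $f_i$ and $F$ are therefore the integrals of their backpropagation derivatives.

\subsection{Convergence theorem (restated)}

Let $\cB(\omega)$ be the convex set of parameters with $\norm{\theta_l-\theta_l^{(0)}}\le\omega$ in every layer. The next lemma is proved in Appendix~\ref{s:net}.

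\begin{lemma}[Jacobian near the initialization]\label{lem:net}
There are polynomials $Q\ge1$ and $1/\omega\ge1$ in $n,L,1/\delta$ with the following property. Put $\Lambda=Q\sqrt{m/d}$ and $\lambda=\sqrt{m/d}/Q$. If $m\ge d\cdot\poly$, then with probability at least $1-e^{-m/\poly}$, for all $\theta,\theta'\in\cB(2\omega)$, all $i$ and all $v_1,\dots,v_n\in\R^d$,
\[
\norm{h_i(\theta)},\ \norm{J_i(\theta)}\le\Lambda,\qquad
\norm{J_i(\theta)-J_i(\theta')}\le\frac\lambda{50},\qquad
\Big\lVert\sum_jJ_j(\theta)^\top v_j\Big\rVert\ge\lambda\sum_j\norm{v_j}.
\]
\end{lemma}

\begin{theorem}[Convergence with stale losses]\label{th:stale}
Under Assumptions~\ref{as:net} and~\ref{as:loss}, let $b\le n$, $\epsilon>0$, $\zeta\in(0,1)$ and $K=A^2(1+S)$. Suppose that $m\ge d\cdot\poly$ and
\begin{equation}\label{eq:eta}
0<\eta\le\frac{\alpha\,b\,d}{\poly\cdot K\,m\,\log\big(Km(1+1/\epsilon)/\zeta\big)} .
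\end{equation}
Let $T=3A/(\eta\epsilon^2)$. With probability at least $1-\zeta-e^{-m/\poly}$, the bounds of Lemma~\ref{lem:net} hold and:
\begin{enumerate}
\item[(a)] for some $t\le T$, either $\norm{\nabla F(\theta^{(t)})}\le\epsilon$ or $\theta^{(t)}\notin\cB(\omega)$;
\item[(b)] for some $t\le T$, both $\norm{\nabla F(\theta^{(t)})}\le\epsilon$ and $\theta^{(t)}\in\cB(\omega)$, provided that
\begin{equation}\label{eq:I}
\mathcal I:=\int_0^A\frac{da}{\max(\epsilon,\lambda\psi(a))}\le\frac\omega6 .
\end{equation}
\end{enumerate}
\end{theorem}

The function $\psi$ is measurable, because $\{\psi<s\}$ is the continuous image of an open set. The choice $\zeta=e^{-\log^2m}$ gives the probability in the original theorem. Its learning rate, which is $O(m^{-5/2})$, then satisfies \eqref{eq:eta} for large $m$, and its iteration count $O(Ln^3/(\eta\delta\epsilon^2))$ is no better than $T$.

\begin{corollary}\label{cor}
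In the setting of Theorem~\ref{th:stale}, condition \eqref{eq:I} holds in each of these cases.
\begin{enumerate}
\item[(i)] The loss is arbitrary, $\epsilon=\lambda\epsilon_0$ and $m\ge d\cdot\poly\cdot A^2/\epsilon_0^2$. The iterate in (b) then satisfies $\norm{\nabla\Phi(h(\theta^{(t)}))}\le\epsilon_0$.
\item[(ii)] The set $\{\psi=0\}$ has measure zero, $\epsilon$ is fixed and $m$ is large enough.
\item[(iii)] The set $\{\psi\le s\}$ has measure at most $C_\psi s^{2/3}$ for all $s>0$, and $m\ge d\cdot\poly\cdot C_\psi^3/\epsilon$.
\end{enumerate}
\end{corollary}

Cases (i) and (ii) are the two parts of Theorem~\ref{th:main}.

\subsection{Proofs of convergence}

Fix an initialization satisfying Lemma~\ref{lem:net}. On $\cB(2\omega)$ we have $\norm{\nabla f_i}\le A\Lambda$ and
\begin{equation}\label{eq:lower}
\norm{\nabla F(\theta)}\ \ge\ \lambda\sum_i\bar p_i(f(\theta))\,\norm{\nabla\ell_i(h_i(\theta))}\ \ge\ \lambda\norm{\nabla\Phi(h(\theta))}.
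\end{equation}
If $\epsilon\ge A\Lambda$, then $t=0$ works, so assume $\epsilon<A\Lambda$. Set
\[
\gamma=\frac{\lambda}{25\Lambda},\qquad
k=\Big\lfloor\frac{\gamma}{4K\Lambda^2\eta}\Big\rfloor,\qquad
\tau=k\eta,\qquad
N=\Big\lfloor\frac{2A}{\tau\epsilon^2}\Big\rfloor+1 .
\]
As $\alpha b\le1$, \eqref{eq:eta} gives $k\ge1$. Thus $\gamma/8\le\tau K\Lambda^2\le\gamma/4$. It follows that $\tau\epsilon^2\le A$, so $Nk\le T$. The width condition gives $\Lambda\ge1/\omega$, so $\tau A\Lambda\le\omega/2$.

Block $j$ consists of the $k$ iterations starting at $\vartheta_j=\theta^{(jk)}$. Let $g_j=\norm{\nabla F(\vartheta_j)}$. A block that starts in $\cB(\omega)$ has length at most $\tau A\Lambda$ and stays in $\cB(2\omega)$. Call block $j\ge1$ \emph{interior} if $\vartheta_0,\dots,\vartheta_j\in\cB(\omega)$.

\subsubsection{Each block samples with almost the exact weights}

Every draw selects example $i$ with conditional probability at least $\alpha$. So, except with probability $n(N+1)e^{-\alpha kb}$, each of the blocks $0,\dots,N$ draws every example.

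Suppose that block $j$ is interior and that block $j-1$ drew every example. Both facts are known when block $j$ begins. Put $p=\bar p(f(\vartheta_j))$. Each stale entry used in block $j$ was computed within distance $\tau A\Lambda$ of $\vartheta_j$, so it differs from $f_i(\vartheta_j)$ by at most $\tau A^2\Lambda^2$. Since $S\tau A^2\Lambda^2\le\gamma/4$, \eqref{eq:S} shows that every draw selects $i$ with conditional probability in $(1\pm\gamma/2)p_i$.

Let $\hat p_i$ be the fraction of the $kb$ draws of the block that equal $i$. By comparison with binomial variables and Chernoff's bound,
\begin{equation}\label{eq:freq}
|\hat p_i-p_i|\le\gamma p_i\qquad\text{for all }i,
\end{equation}
except with conditional probability $2ne^{-c\gamma^2\alpha kb}$. Now $N\le\poly\cdot K^2m/\epsilon^2$, so \eqref{eq:eta} gives $3n(N+1)e^{-c\gamma^2\alpha kb}\le\zeta$. With probability at least $1-\zeta$, therefore, \eqref{eq:freq} holds in every interior block $j\le N$. We assume this from now on.

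\subsubsection{Each block is an approximate gradient step}

Fix an interior block $j\le N$. Write $\theta=\vartheta_j$, $g=g_j$, $v_i=\nabla\ell_i(h_i(\theta))$ and $V=\sum_ip_i\norm{v_i}$. By \eqref{eq:lower}, $\lambda V\le g$. For $\theta'\in\cB(2\omega)$, Lemma~\ref{lem:net} and the smoothness of $\ell_i$ give
\begin{align}
\norm{\nabla f_i(\theta')}&\le\Lambda\norm{v_i}+A\Lambda^2\norm{\theta'-\theta},\label{eq:size}\\
\norm{\nabla f_i(\theta')-\nabla f_i(\theta)}&\le\tfrac{\lambda}{50}\norm{v_i}+A\Lambda^2\norm{\theta'-\theta}.\label{eq:change}
\end{align}
Let $r$ be the largest distance from $\theta$ to an iterate of the block, including $\vartheta_{j+1}$. Summing \eqref{eq:size} over the draws and using $\hat p_i\le2p_i$, we get $r\le\tau(2\Lambda V+A\Lambda^2r)$. Since $\tau A\Lambda^2\le\gamma/4$, this gives $r\le4\tau\Lambda V$, and hence $A\Lambda^2r\le\gamma\Lambda V\le g/25$.

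Consider any vector $w=\sum_iq_iw_i$, where $q$ is a probability vector with $|q_i-p_i|\le\gamma p_i$, and $w_i$ is an average of values of $\nabla f_i$ at points of $\cB(2\omega)$ within distance $r$ of $\theta$. By \eqref{eq:change},
\begin{equation}\label{eq:key}
\norm{w-\nabla F(\theta)}\le\frac{2\lambda V}{50}+A\Lambda^2r+\gamma\Lambda V\le\frac{3g}{25}\le\frac g8 .
\end{equation}
We apply this twice. By \eqref{eq:freq}, the vector $\bar w=(\vartheta_j-\vartheta_{j+1})/\tau$ has this form. By \eqref{eq:S} and $r\le\tau A\Lambda$, so does $\nabla F(\theta')$ for every $\theta'$ on the segment $[\vartheta_j,\vartheta_{j+1}]$. Thus $\langle\nabla F(\theta'),\bar w\rangle\ge(1-\frac14-\frac1{64})g^2$ on the segment. Integrating along it, we conclude that
\begin{equation}\label{eq:descent}
F(\vartheta_j)-F(\vartheta_{j+1})\ge\frac{\tau g_j^2}{2},\qquad
\norm{\vartheta_{j+1}-\vartheta_j}\le\frac98\tau g_j .
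\end{equation}
If blocks $1,\dots,N$ were all interior with $g_j>\epsilon$, then $F$ would decrease by more than $N\tau\epsilon^2/2>A$. This is impossible, which proves (a).

\subsubsection{The iterates stay in the ball}

Suppose that block $j\le N$ is interior and $g_j>\epsilon$. Every level $a$ in $I_j=[F(\vartheta_{j+1}),F(\vartheta_j)]$ is attained on the segment $[\vartheta_j,\vartheta_{j+1}]$. So \eqref{eq:lower} and \eqref{eq:key} give $\max(\epsilon,\lambda\psi(a))\le\frac98g_j$. By \eqref{eq:descent},
\[
\norm{\vartheta_{j+1}-\vartheta_j}\le\frac94\,\frac{|I_j|}{g_j}\le3\int_{I_j}\frac{da}{\max(\epsilon,\lambda\psi(a))}.
\]
These intervals do not overlap, so the sum of the displacements is at most $3\mathcal I\le\omega/2$. Block $0$ adds at most $\omega/2$. By induction, the points $\vartheta_j$ stay in $\cB(\omega)$ up to and including the first $j\ge1$ with $g_j\le\epsilon$. By the previous step, this $j$ is at most $N$. This proves (b). \hfill$\blacksquare$

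\subsubsection{Proof of Corollary~\ref{cor}}

For (i), use $\mathcal I\le A/(\lambda\epsilon_0)$ and \eqref{eq:lower}. For (ii), $\lambda\to\infty$ as $m\to\infty$ while $\omega$ is fixed, and $\mathcal I\to0$ by dominated convergence. For (iii), Fubini's theorem gives
\[
\mathcal I\le\int_\epsilon^\infty\big|\{\lambda\psi\le s\}\big|\,\frac{ds}{s^2}\le\frac{3C_\psi}{(\epsilon\lambda^2)^{1/3}} .\tag*{$\blacksquare$}
\]

\subsection{The condition on the loss}

\begin{proposition}\label{prop:sard}
For the KL divergence, let $\ell_i=\Psi_i\circ\softmax$, with $\Psi_i$ infinitely differentiable near the closed simplex. Then $\{\psi=0\}$ has measure zero.
\end{proposition}

\begin{proof}
The function $\Psi=R(\Psi_1,\dots,\Psi_n)$ is infinitely differentiable near the product of simplices. If $\psi(a)=0$, take outputs with $\Phi=a$ and $\nabla\Phi\to0$, and a limit point $\pi=(\pi_{ie})$ of their softmax vectors. Then $\Psi(\pi)=a$, and the chain rule gives
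\[
\pi_{ie}\Big(\partial_{ie}\Psi(\pi)-\sum_{e'}\pi_{ie'}\,\partial_{ie'}\Psi(\pi)\Big)=0\qquad\text{for all }i,e .
\]
So $\pi$ is a critical point of $\Psi$ restricted to the relatively open face containing $\pi$. There are finitely many faces, and the critical values of a $C^\infty$ real function have measure zero \citep{sard}.
\end{proof}

Case (iii) holds, for instance, for the sigmoid losses $\ell_i(z)=1/(1+e^{\pm z})$. Here $\norm{\nabla\Phi}\le s$ forces each $\ell_i$ to be within $2s/\alpha$ of $0$ or $1$. As $R$ is symmetric and $1$-Lipschitz for $\norm{\cdot}_\infty$, $\Phi$ is then within $2s/\alpha$ of one of $n+1$ values in $[0,1]$. One can take $C_\psi=(4(n+1)/\alpha)^{2/3}$.

\begin{example}[The iterates can leave the ball]\label{ex:exit}
Fix $n,L,\delta$, take $d=1$ and the KL divergence, and let
\[
\ell_i(z)=\int_{-\infty}^z\frac{ds}{(3+|s|)\log^2(3+|s|)} .
\]
Assumption~\ref{as:loss} holds with $A=2$. By Lemma~\ref{lem:net} and \eqref{eq:lower}, everywhere in $\cB(\omega)$,
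\[
\norm{\nabla F}\ge\frac{\lambda}{(3+\Lambda)\log^2(3+\Lambda)}\ge\frac{1}{\poly\cdot\log^2m}.
\]
If $m$ is polynomial in $1/\epsilon$ and $\epsilon$ is small, this exceeds $\epsilon$. The ball then contains no point with $\norm{\nabla F}\le\epsilon$, and by Theorem~\ref{th:stale}(a) the iterates leave it with high probability. The ball in the original proof has radius $O(1/\log^3m)$, so it lies inside ours for large $m$.
\end{example}

\section{Proof of Lemma~\ref{lem:net}: Jacobian near the Initialization}\label{s:net}

Call an event \emph{likely} if it fails with probability at most $e^{-m/\poly}$. Polynomially many likely events are jointly likely. The tolerances $\xi,\kappa,\omega$ below are inverse polynomials, and $m\ge d\cdot\poly$. We use the Bernstein and Chernoff inequalities and two further standard facts \citep{vershynin}.
\begin{itemize}
\item The unit sphere of $\R^s$ has a $\frac14$-net of size at most $9^s$. The norm of a matrix is at most twice the maximum of its bilinear form over such nets.
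\item The singular values of an $m'\times d$ standard Gaussian matrix, $m'\ge d$, lie in $\sqrt{m'}\pm(\sqrt d+t)$, except with probability $2e^{-ct^2}$.
\end{itemize}

Let $X$ have $m$ rows and independent $\mathcal N(0,2/m)$ entries. Let $a,a',v$ be fixed unit vectors, and $\varrho=\langle a,a'\rangle$. For $\xi\le1$, Bernstein's inequality gives
\begin{equation}\label{eq:layer}
\norm{\operatorname{diag}(\sigma'(Xa))Xv}^2=1\pm\xi,\qquad
\langle\sigma(Xa),\sigma(Xa')\rangle=\chi(\varrho)\pm\xi,
\end{equation}
except with probability $4e^{-cm\xi^2}$. The first mean follows from the symmetry $X\to-X$. The second is $\chi(\varrho)=(\sqrt{1-\varrho^2}+(\pi-\arccos\varrho)\varrho)/\pi$ \citep{cho}. We apply \eqref{eq:layer} one layer at a time, conditionally on the lower layers. With $v=a$ and $\xi=1/(6L)$, it shows that initially all $\norm{\sigma(y_l)}^2$ likely lie in $[1/2,2]$.

\subsection{Lower bound at the initialization}

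Let $\mu=\delta^2/(2L^2)$. The function $\chi$ is increasing and $1$-Lipschitz, with $\chi(1)=1$. On $[1-\mu,1]$ we have $\chi'=1-\arccos(\cdot)/\pi\ge1-1/(2L)$. Distinct inputs have cosine at most $1-\mu$, and by \eqref{eq:layer} each layer maps a cosine $\varrho$ to at most $\chi(\varrho)+C\xi$. So the vectors $a_i=\sigma(y_{L-1}(x_i))$ likely have cosines $\varrho_{ij}\ge0$ with
\[
1-\varrho_{ij}\ge\Big(1-\frac1{2L}\Big)^L\mu-CL\xi\ge\frac\mu4\qquad(i\ne j).
\]

Let $D^{i}=\operatorname{diag}\sigma'(\theta_La_i)$. Layer $L$ contributes $\langle a_i,a_j\rangle\,\theta_{L+1}D^iD^j\theta_{L+1}^\top$ to the block $J_iJ_j^\top$ of the Gram matrix. The other layers add a positive semidefinite matrix. Given the lower layers, the rank of $D^iD^j$ is binomial with $m$ trials and parameter $(\pi-\arccos\varrho_{ij})/(2\pi)\ge1/4$. By Chernoff's bound and the singular value bound, the contribution of layer $L$ is likely within $Cn\xi m/d$, in operator norm, of $(m/d)\,\Theta\otimes I_d$, where
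\[
\Theta_{ij}=\norm{a_i}\norm{a_j}\Big(\frac{\varrho_{ij}}4+\frac{\varrho_{ij}\arcsin\varrho_{ij}}{2\pi}\Big).
\]
The bracket is a power series with nonnegative coefficients, and the coefficient of each even degree $e\ge2$ is at least $ce^{-3/2}$. All entrywise powers of $(\varrho_{ij})$ are positive semidefinite, by Schur's product theorem. For the least even $e\ge4\log(2n)/\mu$, the $e$-th power has unit diagonal and other entries at most $1/(2n)$, so it dominates $I/2$. Hence $\Theta\succeq I/\poly$. Taking $\xi$ small and using Cauchy--Schwarz, we get, for every sufficiently large polynomial $Q$,
\begin{equation}\label{eq:init}
\Big\lVert\sum_iJ_i(\theta^{(0)})^\top v_i\Big\rVert\ge2\lambda\sum_i\norm{v_i}.
\end{equation}

\subsection{The network as one triangular system}

Fix an input $x$. Let $W_l=\theta_l^{(0)}$ for $l\le L$. Complete $\sqrt{2d/m}\,\theta_{L+1}^{(0)}$ with independent rows to an $m\times m$ matrix $W_{L+1}$ of $\mathcal N(0,2/m)$ entries, and put $y_{L+1}=W_{L+1}\sigma(y_L)$. Stack $y=(y_0,\dots,y_{L+1})\in\R^{\bar m}$, where $\bar m=m(L+2)$. Then
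\[
y=\bar x+W\sigma(y),\qquad h(x;\theta^{(0)})=\sqrt{m/2d}\;\Pi y .
\]
Here $\bar x=(W_0x,0,\dots,0)$, which likely has norm at most $2$. The matrix $W$ has blocks $W_1,\dots,W_{L+1}$ just below the diagonal, and $\Pi$ selects the $d$ output coordinates. Put
\[
D=\operatorname{diag}\sigma'(y),\qquad G=(I-WD)^{-1},\qquad M=GW,\qquad\text{so that }G=I+MD .
\]

\paragraph{Small submatrices of $M$ have small norm.}
The nonzero blocks of $M$ are
\[
W_lD_{l-1}W_{l-1}\cdots D_{l'+1}W_{l'+1},\qquad l>l'.
\]
Apply such a block to a fixed unit vector. By \eqref{eq:layer} with $\xi=1/(6L)$, the vector that reaches $W_l$ has norm at most $2$, except with probability $CLe^{-cm/L^2}$. This vector is independent of $W_l$. A Gaussian tail bound and a sum over the blocks now give, for fixed unit $u,v\in\R^{\bar m}$ and $\kappa\le1$,
\[
\mathbb P\big(|u^\top Mv|>\kappa/2\big)\le CL^3e^{-cm\kappa^2/L^2}.
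\]
Let $s=\lfloor c_1\kappa^4m/L^5\rfloor$. The $\frac14$-nets of the spheres of all $s$-dimensional coordinate subspaces yield at most $(9e\bar m/s)^{2s}\le e^{C\sqrt{s\bar m}}$ pairs $(u,v)$. For a small enough constant $c_1$, a union bound shows that, likely,
\begin{equation}\label{eq:sparse}
\text{every $s\times s$ submatrix of $M$ has norm at most $\kappa$.}
\end{equation}
Taking $\kappa=1$ and cutting $M$ into such submatrices gives $\norm M,\norm G\le H:=CL^6$. We now fix $Q\ge18H^2$ satisfying \eqref{eq:init}. From here on, $\kappa\le1/2$, $s\ge d$ and $\omega\le1/(6H^2)$.

\subsection{Perturbation}

Let $\theta\in\cB(\omega)$. It replaces $W$ by $W+Z$, $\bar x$ by $\bar x'$ and $y$ by $y'$, with $\norm Z\le\omega$ and $\norm{\bar x'-\bar x}\le\omega$.

\paragraph{Changing few activations changes the inverse little.}
Let $D'=D+E$ be diagonal with entries in $[0,1]$, where $E$ has at most $s$ nonzero entries. The matrix $G'=(I-(W+Z)D')^{-1}$ exists by triangularity, and the resolvent identity reads
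\[
G'=G+MEG'+GZD'G' .
\]
Multiply by $E$ on the left. By \eqref{eq:sparse}, $\norm{EG'}\le H+\kappa\norm{EG'}+H\omega\norm{G'}$, so $\norm{EG'}\le2H(1+\omega\norm{G'})$. Substituting back gives $\norm{G'}\le3H^2(1+\omega\norm{G'})$. Also $\norm{\Pi ME}\le\kappa$, by \eqref{eq:sparse} again. Hence
\begin{equation}\label{eq:res}
\norm{G'}\le6H^2,\qquad\norm{\Pi(G'-G)}\le6H^2(\kappa+H\omega).
\end{equation}

\paragraph{Few activations change.}
Let $\nu=s/(3\bar m)$ and $r=30H^2L\omega$, and take $\omega$ so small that $r^2\le\nu^3$. Given the lower layers, the coordinates of $y_l$ are independent Gaussians of variance at least $1/m$. So, likely, at most $2\nu m$ coordinates of each layer have absolute value at most $\nu/\sqrt m$. This event does not involve $\theta$.

We show by induction on $l$ that $\norm{y_l'-y_l}\le r$ and that at most $s/(L+2)$ activations change in layer $l$. In the layers below $l$, write $\sigma(y')-\sigma(y)=D'(y'-y)$ with slopes in $[0,1]$, choosing the entry of $D$ wherever the activation is unchanged. In the other layers let $D'=D$. By the induction hypothesis, \eqref{eq:res} applies to $D'$. In layers $0,\dots,l$, the vector $y'-y$ coincides with
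\[
G'\big(\bar x'-\bar x+Z\sigma(y)\big),
\]
whose norm is at most $6H^2\cdot5L\omega=r$. A coordinate of $y_l$ of absolute value above $\nu/\sqrt m$ must move by more than $\nu/\sqrt m$ to change its activation. At most $mr^2/\nu^2\le\nu m$ coordinates do so. In total at most $3\nu m=s/(L+2)$ activations change, which completes the induction.

\paragraph{Conclusion.}
We may now apply \eqref{eq:res} with $D'=\operatorname{diag}\sigma'(y')$. Then $y'=G'\bar x'$, and the Jacobian is $J(\theta)=\sqrt{m/2d}\,\Pi G'U'$, where $U'$ maps a parameter direction $\dot\theta$ to
\[
\big(\dot\theta_0x,\ \dot\theta_1\sigma(y_0'),\ \dots,\ \dot\theta_L\sigma(y'_{L-1}),\ \sqrt{2d/m}\,\dot\theta_{L+1}\sigma(y_L')\big),
\]
padded with zeros. If $U$ is the same map at $\theta^{(0)}$, then $\norm U\le2$ and $\norm{U'-U}\le r\le1$. Therefore $\norm{h(x;\theta)}$ and $\norm{J(\theta)}$ are at most $18H^2\sqrt{m/d}\le\Lambda$, and
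\[
\norm{J(\theta)-J(\theta^{(0)})}\le\sqrt{m/d}\,\big(18H^2(\kappa+H\omega)+Hr\big).
\]
Choose $\kappa$, and then $\omega$, so that the right side is at most $\lambda/100$. A union bound over the inputs and \eqref{eq:init} give all the bounds of the lemma on $\cB(\omega)$. Halving $\omega$ finishes the proof. \hfill$\blacksquare$

\end{document}
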